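# A 1/4–1/2–1/4 law for dynamic optimal mean-variance portfolios with an exact mean target and equally spaced revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic optimal mean-variance strategy is meant to describe an investor who keeps re-solving the Markowitz problem. We show that it fails to describe her terminal wealth when she revises at equally spaced dates and constrains the mean to equal a fixed target $\xi$. The market is Brownian and possibly incomplete, positions are unrestricted, and a bond matures at the horizon. We assume a nonzero terminal Sharpe ratio and a sufficiently regular solution to the stochastic Riccati equation. These conditions are verified for the Vasicek-4/2 model on horizons where its Riccati solution exists, and for an uncorrelated rough volatility model. The dynamic optimal wealth reaches $\xi$ almost surely. In contrast, if the investor starts off target and revises $n$ times, the law of her terminal wealth converges to $\frac14\delta_{-\infty}+\frac12\delta_\xi+\frac14\delta_{+\infty}$, whatever the parameters. This follows from a stable central limit theorem, with explicit variance, for the logarithmic distance to the target. Equal spacing is critical among power grids: dates that thin out toward maturity give convergence to $\xi$, while dates that accumulate there give divergence. An inequality constraint on the mean restores convergence on every power grid, but not on every sequence of partitions with vanishing mesh.

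**Keywords** Mean-variance portfolio selection · Dynamic optimality · Naive investor · Stochastic volatility · Stable convergence

**JEL Classification** G11 · C61

## 1 Introduction

In the problem of Markowitz (1952), an investor prescribes the mean of her terminal wealth and makes its variance as small as possible. Zhou and Li (2000) treated the continuous-time version by linear-quadratic control. With random coefficients, the solution is expressed through a backward stochastic Riccati equation (BSRE); see Lim (2004), Černý and Kallsen (2007), and Abi Jaber et al. (2021).

These solutions are static: an investor who solves the problem again later will choose another plan. One response, going back to Strotz (1956), is to seek an equilibrium among her successive selves (Basak and Chabakauri 2010). Another is the dynamic optimality of Pedersen and Peskir (2017). Here the investor holds, at each instant, the initial position of the static solution starting at that instant. This corresponds to the naive investor of economics (Vigna 2020). The approach has been applied to guarantees (Pedersen and Peskir 2018), to pension funds (Menoncin and Vigna 2020), and by Zhang (2022) to stochastic interest rates and volatility. For a fixed target in a Black-Scholes market, Pedersen and Peskir (2017) showed that the dynamic optimal wealth converges to the target almost surely.

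Two questions remain. The first is whether frequent re-optimization actually produces this outcome. For equilibrium strategies, Czichowsky (2013) proved convergence from discrete to continuous time. Chen and Zhou (2022) define naive policies through such a limit. They establish it for deterministic coefficients and a target proportional to current wealth, in which case the feedback gain is bounded. With a fixed target, the gain grows like the reciprocal of the time to maturity, and their result does not apply.

The second question is how much the answer depends on the formulation. Zhang (2022) requires the mean to equal the target, whereas Pedersen and Peskir (2017) require it to be at least the target. Reiss (1999) already observed that an exact target can lead to dominated strategies. Yet for an investor who starts below the target, both formulations give the same dynamic optimal wealth.

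We address both questions in a class of markets that contains the model of Zhang (2022). Positions are unrestricted, the Sharpe ratio at maturity is nonzero, and the investor does not start on target. Our contributions are as follows.

1. Under the regularity conditions in Assumptions 2.1 and 2.2, an exact target and $n$ equally spaced revisions give the limit law $\frac14\delta_{-\infty}+\frac12\delta_\xi+\frac14\delta_{+\infty}$ for terminal wealth (Corollary 4.3). Thus a loss exceeding any given amount has limiting probability $1/4$, although the wealth converges to the dynamic optimal wealth at every time before maturity.
2. Under the same conditions, the logarithmic distance to the target is asymptotically mixed normal (Theorem 4.2). Its scale is $n^{1/4}$ for diffusive volatility and $n^{(1-H)/2}$ for volatility of roughness $H<1/2$.
3. Under Assumption 2.1 alone, equal spacing separates two regimes of power grids (Theorem 4.1). Concentrating the dates near maturity leads to divergence, and thinning them there leads to the target.
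4. Under Assumption 2.1, the inequality constraint gives convergence on every power grid. There are nevertheless partitions with vanishing mesh on which it also gives the three-point law (Theorem 4.5).

The proofs write the distance to the target as a random product. For equal spacing, this product becomes as small as $e^{-c\sqrt n}$. The last $O(\sqrt n)$ factors then cancel the gain exactly to first order, because $\int_0^\infty\log|1-u^{-2}|\,du=0$. The outcome is therefore decided by fluctuations, including those of volatility.

Expected logarithms of one-step factors are a familiar tool for the stability of numerical schemes (Higham 2000). Our divergence differs from that of Hutzenthaler et al. (2011), which concerns moments and is caused by events of vanishing probability. It also contrasts with the hedging of irregular payoffs, where concentrating dates near maturity helps (Geiss 2002).

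Section 2 describes the market and the strategies. Section 3 reduces the problem to a Gaussian benchmark. Section 4 contains the limit theorems, Sect. 5 evaluates their constants, and Sect. 6 concludes. The longer proofs are in Appendix A.

## 2 Formulation of the problem

Fix $T>0$, and let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$. We write $\mathrm E_t$ and $\mathrm{Var}_t$ for moments conditional on $\mathcal F_t$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ may change between lines and never depend on the number of dates.

### 2.1 Financial market

A zero-coupon bond paying one at $T$ can be traded or replicated, and wealth is measured in units of this bond. This absorbs the interest rate and leaves terminal wealth unchanged. Self-financing wealth satisfies

$$dX_t=\Lambda_t^\top(dW_t+\theta_t\,dt),\tag{1}$$

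where the exposure $\Lambda$ takes values in a fixed subspace $\mathcal H\subset\mathbb R^d$ of traded risks. The forward market price of risk $\theta$ is continuous, adapted and $\mathcal H$-valued. With $\Pi$ the orthogonal projection onto $\mathcal H$, the BSRE reads

$$dL_t=L_t\big(|\zeta_t|^2dt+\nu_t^\top dW_t\big),\qquad \zeta_t=\theta_t+\Pi\nu_t,\qquad L_T=1.\tag{2}$$

Put $D=1-L$, and let $\vartheta=|\theta_T|$ be the terminal Sharpe ratio.

**Assumption 2.1** There are $H\in(0,1/2]$ and a solution to (2) such that, almost surely:

1. $0<L_t<1$ for all $t<T$;
2. $\zeta$ is Hölder continuous on $[0,T]$ of every order below $H$, and $\zeta_T=\theta_T\ne0$;
3. $D_t/(T-t)\to\vartheta^2$ as $t\uparrow T$.

Set $\mathbf e=\theta_T/\vartheta$. By Assumption 2.1, the process

$$q_t=\frac{(T-t)|\zeta_t|}{D_t},\qquad q_T=\frac1\vartheta,\tag{3}$$

is continuous on $[0,T]$. For the central limit theorem, we also need its first-order expansion at $T$.

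**Assumption 2.2** There are $g\in L^2(0,\infty)$, an $\mathcal F_T$-measurable vector $\eta$, and events $\Omega_k$ with $\mathrm P(\Omega_k)\to1$, such that

$$G_s=s^{H-1/2}\int_0^Tg\Big(\frac{T-u}{s}\Big)dW_u,\qquad \Upsilon_s=q_{T-s}-q_T-\eta^\top G_s\tag{4}$$

satisfy $\mathrm E[|\Upsilon_s|;\Omega_k]=o(s^H)$ as $s\downarrow0$, for every $k$. If $H=1/2$, we require $g=-\mathbf 1_{(0,1]}$, so that $G_s=W_{T-s}-W_T$. If $H<1/2$, we require $g\ne0$ and $\eta\ne0$ almost surely.

**Example 1** (*Factor models*) Let $dY_t=m(Y_t)dt+\gamma(Y_t)dW_t$ stay in an open set $O$, with $m,\gamma$ smooth and generator $\mathcal A$. Let $\theta_t=\Theta(t,Y_t)$, with $\Theta$ smooth on $[0,T]\times O$ and $\theta_T\ne0$ almost surely. Suppose that

$$\partial_t\ell+\mathcal A\ell=\ell\,\big|\Theta+\Pi\gamma^\top\nabla\log\ell\big|^2,\qquad \ell(T,\cdot)=1,\tag{5}$$

has a solution that is smooth on $[0,T]\times O$, with $0<\ell<1$ for $t<T$. Take $L_t=\ell(t,Y_t)$. Constant $\Theta\ne0$ gives the Black-Scholes market.

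**Example 2** (*The Vasicek-4/2 model*) In Zhang (2022), $W=(W^0,W^1,W^2)$ and

$$\begin{aligned}
dr_t&=\kappa_r(\bar r-r_t)dt-\sigma_rdW^0_t,\\
dS_t/S_t&=r_tdt+\eta_r\sigma_r(dW^0_t+\lambda_rdt)+\sigma(t,\alpha_t)(dW^1_t+\lambda\sqrt{\alpha_t}\,dt),\\
d\alpha_t&=\kappa(\bar\alpha-\alpha_t)dt+\sigma_\alpha\sqrt{\alpha_t}\big(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\big).
\end{aligned}$$

Here $\kappa_r,\kappa,\bar\alpha,\alpha_0>0$, $2\kappa\bar\alpha\ge\sigma_\alpha^2$, and $\sigma\neq0$. Bonds carry the market price of risk $\lambda_r>0$. The choice $\sigma=c_1\sqrt\alpha+c_2/\sqrt\alpha$ gives the 4/2 model. In bond units, $\mathcal H=\mathbb R^2\times\{0\}$ and

$$\theta_t=\big(\lambda_0(t),\lambda\sqrt{\alpha_t},0\big),\qquad \lambda_0(t)=\lambda_r-\frac{\sigma_r}{\kappa_r}\big(1-e^{-\kappa_r(T-t)}\big).$$

Suppose that the solution to $b'=\kappa b-\frac12\sigma_\alpha^2b^2+(\lambda+\rho\sigma_\alpha b)^2$, $b(T)=0$, exists on $[0,T]$. Take

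$$L_t=\exp\Big\{b(t)\alpha_t+\int_t^T\big(\kappa\bar\alpha\, b(u)-\lambda_0(u)^2\big)du\Big\}.$$

**Example 3** (*Rough volatility*) Let $d=2$, $\mathcal H=\mathbb R\times\{0\}$, $H<1/2$, $\lambda>0$ and $\varsigma\neq0$. Take

$$Y_t=\int_0^t(t-u)^{H-1/2}dW^2_u,\qquad \theta_t=(\lambda e^{\varsigma Y_t},0),\qquad L_t=\mathrm E_t\,e^{-\int_t^T|\theta_u|^2du}.$$

**Proposition 2.3** *Examples 1–3 satisfy Assumptions 2.1 and 2.2. In Examples 1 and 2, $H=1/2$ and*

$$\eta=\gamma(Y_T)^\top\nabla\big(1/|\Theta(T,\cdot)|\big)(Y_T),$$

*where $Y=\alpha$ in Example 2. In Example 3, $\eta=(0,\varsigma/\vartheta)$.*

**Proof** See Appendix A.1. □

### 2.2 Optimization problems

Fix a target $\xi\ne X_0$. At time $t<T$ with wealth $x$, the static problem is

$$\min\ \mathrm{Var}_t(X_T)\quad\text{subject to}\quad \mathrm E_t[X_T]=\xi.\tag{6}$$

Let $dR_u=-R_u\zeta_u^\top(dW_u+\theta_udu)$ with $R_0=1$. The static optimal exposure and wealth are

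$$\Lambda_u=\frac{\xi-x}{D_t}\frac{R_u}{R_t}\zeta_u,\qquad X_u=x+\frac{\xi-x}{D_t}\Big(1-\frac{R_u}{R_t}\Big),\qquad t\le u\le T.\tag{7}$$

**Remark 1** Formula (7) is known. In Example 2, it is the strategy of Zhang (2022, Theorem 4.1) in bond units. Its optimality requires integrability conditions, which ensure that the local martingales $LR$, $LR^2$ and $LRX$ are martingales for admissible $X$. Then $\mathrm{Cov}_t(X_T,R_T/R_t)=L_t(x-\xi)$ and $\mathrm{Var}_t(R_T/R_t)=L_tD_t$, and (7) attains the Cauchy-Schwarz bound. Our theorems concern the strategies given by these formulas and do not use the integrability conditions.

Setting $u=t$ in (7) gives the dynamic optimal strategy

$$\Lambda^d_t=\frac{\xi-X^d_t}{D_t}\,\zeta_t,\qquad t<T.\tag{8}$$

We number revision dates backward, $0=t_n<\dots<t_1<t_0=T$, and call $[t_j,t_{j-1})$ step $j$.

**Definition 1** (*Implementation*) Along a sequence of partitions, wealth processes $X^n$ starting from $X_0$ implement (8) if their exposures are

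$$\Lambda^n_t=\frac{\xi-X^n_{t_j}}{D_{t_j}}\,\phi^n_t,\qquad t\in[t_j,t_{j-1}),\tag{9}$$

where $\phi^n$ is adapted and $\mathcal H$-valued, and $\phi^n_{t_j}=\zeta_{t_j}$. In addition, for each $a<H$ there must be a finite random variable $C_a$, independent of $n$, such that $|\phi^n_t-\phi^n_u|\le C_a|t-u|^a$ whenever $t,u$ lie in the same step.

The main example is *re-optimization*, in which the investor solves (6) at each date and follows (7) until the next. Here $\phi^n_t=\zeta_tR_t/R_{t_j}$.

Definition 1 also covers an investor who resets her portfolio to (8) at each date and does not trade in between. Suppose that prices in bond units satisfy $dS=(\sigma^S)^\top(dW+\theta dt)$, where $\sigma^S_t$ is an isomorphism onto $\mathcal H$ and is Hölder continuous of every order below $H$. Then $\phi^n_t=\sigma^S_t(\sigma^S_{t_j})^{-1}\zeta_{t_j}$.

**Definition 2** (*Power grid*) The power grid with exponent $\beta>0$ is

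$$t_j=T-s_j,\qquad s_j=T(j/n)^\beta.\tag{10}$$

The dates are equally spaced if $\beta=1$. They accumulate near $T$ if $\beta>1$ and thin out there if $\beta<1$.

## 3 Solution to the benchmark problem

Write $K^n=\xi-X^n$, $K^d=\xi-X^d$ and $K_0=\xi-X_0$. Before maturity, every implementation behaves as expected.

**Proposition 3.1** *Suppose that Assumption 2.1 holds. Almost surely, $K^d/K_0>0$ on $[0,T)$ and*

$$(T-t)\log|K^d_t|\to-\frac1{2\vartheta^2}\qquad(t\uparrow T),$$

*so that $X^d_t\to\xi$. If the mesh tends to zero, every implementation converges to $X^d$ in probability, uniformly on $[0,T']$, for each $T'<T$.*

**Proof** See Appendix A.2. □

To reach maturity, we use the following consequence of (1) and (9):

$$K^n_{t_i}=K_0\prod_{j>i}(1-x_j),\qquad x_j=\frac{U_j}{D_{t_j}},\qquad U_j=\int_{t_j}^{t_{j-1}}(\phi^n_t)^\top(dW_t+\theta_tdt).\tag{11}$$

On a power grid, put $h_j=s_j-s_{j-1}$, $\bar h=\max_jh_j$, and

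$$p=\frac2{1+\beta},\qquad N=\Big(\frac{\beta n^\beta}{T}\Big)^{1/(1+\beta)}.$$

The ratio $jh_j/s_j$ lies between $1$ and $\beta$ and tends to $\beta$ as $j\to\infty$. Hence $cn^{-\max(1,\beta)}\le h_j\le Cn^{-\min(1,\beta)}$, and

$$v_j:=\frac{s_j}{\sqrt{h_j}}=d_j\,(j/N)^{1/p},\qquad c\le d_j\le C,\quad d_j\to1,\tag{12}$$

with $d_j$ independent of $n$.

Let $\Delta_jW=W_{t_{j-1}}-W_{t_j}$. Let $\mathbf e_j=\zeta_{t_j}/|\zeta_{t_j}|$, or a fixed unit vector if $\zeta_{t_j}=0$. The benchmark problem replaces $x_j$ in (11) by

$$y_j=\frac{\zeta_{t_j}^\top\Delta_jW}{D_{t_j}}=w_jZ_j,\qquad w_j=\frac{q_{t_j}}{v_j},\qquad Z_j=\frac{\mathbf e_j^\top\Delta_jW}{\sqrt{h_j}}.\tag{13}$$

Here $Z_j$ is standard normal and independent of $\mathcal F_{t_j}$. For a standard normal $Z$, define

$$\mu(w)=\mathrm E\log|1-wZ|,\qquad V(w)=\mathrm{Var}\log|1-wZ|,\qquad F(u)=e^{-u^2/2}\int_0^ue^{x^2/2}dx.$$

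**Lemma 3.2** *The following hold for $u,w>0$.*

1. *We have $\mu'(1/u)=uF'(u)$, $\mathrm E[Z\log|1-Z/u|]=-F(u)$, and $|F'(u)|+|uF''(u)|\le C/(1+u^2)$.*
2. *We have $|\mu(w)|\le C\log(1+w^2)$, $|\mu''(w)|\le C/(1+w^2)$, and $\mu(w)\sim-w^2/2$ as $w\downarrow0$. The central moments of $\log|1-wZ|$ of orders $r=2,4$ are at most $C\min(w,1)^r$.*
3. *For $0<p<2$,*
$$\int_0^\infty\mu(x^{-1/p})\,dx=\frac\pi2\,\mathrm E|Z|^p\cot\frac{\pi p}2.\tag{14}$$
*For $p=1$ this vanishes, while $\int_x^\infty\mu(1/u)du<0$ for every $x>0$.*
4. *We have $\int_0^\infty V(1/u)du=\pi^{3/2}/2$ and $\int_0^\infty F(u)^2du=\pi^{3/2}/4$.*

**Proof** See Appendix A.3. □

Many factors in (11) change sign, and some are very close to zero. The next lemma shows that the benchmark is nevertheless accurate on the logarithmic scale.

**Lemma 3.3** *Suppose that Assumption 2.1 holds. For every implementation on a power grid, no factor in (11) vanishes with probability tending to one. For each $a\in(0,H)$,*

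$$\max_{0\le i<n}\Big|\sum_{j>i}\big(\log|1-x_j|-\log|1-y_j|\big)\Big|=O_P\big(N\bar h^a+\log n\big).$$

*Moreover, $\log|1-x_1|=O_P(\log n)$ and $\mathrm P\big(\operatorname{sgn}(1-x_1)=-\operatorname{sgn}Z_1\big)\to1$.*

**Proof** See Appendix A.4. □

**Proposition 3.4** *In the setting of Lemma 3.3, let $\chi_j=\log|1-y_j|-\mu(w_j)$ and $M_i=\sum_{j>i}\chi_j$. Then $\max_i|M_i|=O_P(\sqrt N)$, and uniformly in $i$,*

$$\log|K^n_{t_i}|=\sum_{j>i}\mu(w_j)+M_i+O_P\big(N\bar h^a+\log n\big).\tag{15}$$

**Proof** Equation (15) restates Lemma 3.3. In chronological order, the $\chi_j$ are martingale differences with conditional variances $V(w_j)$. By (12) and Lemma 3.2, their sum is at most a finite random multiple of $\sum_j\min\{1,(j/N)^{-2/p}\}=O(N)$. Lenglart's inequality gives the bound on $M$. □

Recall that $S_n$ converges *stably* to $S$, defined on an extension of the space, if $\mathrm E[\Gamma f(S_n)]\to\mathrm E[\Gamma f(S)]$ for all bounded $\mathcal F_T$-measurable $\Gamma$ and bounded continuous $f$. We need the following variant of the martingale central limit theorem (cf. Hall and Heyde 1980).

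**Lemma 3.5** *Let $\Xi_j=\Xi^n_j$ be $\mathcal F_{t_{j-1}}$-measurable, with $\mathrm E_{t_j}\Xi_j=0$ and $\sigma_j^2=\mathrm E_{t_j}\Xi_j^2$. Suppose that, in probability,*

$$\sum_j\sigma_j^2\to\Sigma<\infty,\qquad \sum_j\mathrm E_{t_j}\Xi_j^4\to0,\qquad \sum_{t_j\le t}\sigma_j^2\to0\quad\text{for each }t<T.$$

*Then $\sum_j\Xi_j\to\sqrt\Sigma\,Z$ stably, with $Z$ standard normal and independent of $\mathcal F_T$.*

**Proof** See Appendix A.5. □

## 4 Terminal wealth under discrete revision

Our first main result gives the leading order of the distance to the target.

**Theorem 4.1** *Suppose that Assumption 2.1 holds, and let $X^n$ be an implementation on the power grid with exponent $\beta$. For each $x\ge0$, in probability,*

$$\frac1N\log\big|X^n_{t_{\lfloor xN\rfloor}}-\xi\big|\to\int_x^\infty\mu\big(\vartheta^{-1}y^{-1/p}\big)dy.\tag{16}$$

*In particular,*

$$\frac1N\log|X^n_T-\xi|\to\frac{\pi\,\mathrm E|Z|^p}{2\vartheta^p}\cot\frac{\pi}{1+\beta}.$$

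*If $\beta<1$, then $X^n_T\to\xi$ in probability. If $\beta>1$, the law of $X^n_T$ converges on $[-\infty,\infty]$ to $\frac12\delta_{-\infty}+\frac12\delta_{+\infty}$.*

**Proof** The last two terms of (15) are $o_P(N)$. For fixed $y>0$ and $j=\lceil yN\rceil$, we have $s_j\to0$, so $w_j\to\vartheta^{-1}y^{-1/p}$ by (3) and (12). Also, $|\mu(w_j)|$ is at most a random multiple of the integrable function $\log(1+y^{-2/p})$. Dominated convergence along each path gives (16), and (14) evaluates the limit at $x=0$.

The cotangent has the sign of $\beta-1$. Finally, Lemma 3.3 gives $\operatorname{sgn}K^n_T=-\operatorname{sgn}(Z_1K^n_{t_1})$ with probability tending to one, and $Z_1$ is independent of $K^n_{t_1}$. □

**Remark 2** For $\beta=1$, we have $N=\sqrt{n/T}$, and the limit in (16) is negative for every $x>0$ but zero at $x=0$. With about $\sqrt n$ dates left, the investor is exponentially close to her target. The remaining revisions remove this entire advantage.

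Our second main result resolves this critical case. Define, in $L^2(0,\infty)$,

$$\Psi(r)=\int_0^\infty F'(u)\,u^{H-1/2}g(r/u)\,du.$$

**Theorem 4.2** *Suppose that Assumptions 2.1 and 2.2 hold, and let $X^n$ be an implementation on $n$ equally spaced dates. Then, stably,*

$$\Big(\operatorname{sgn}(X^n_T-\xi),\ (T/n)^{(1-H)/2}\log|X^n_T-\xi|\Big)\to\big(\mathsf s,\sqrt\Sigma\,Z\big).\tag{17}$$

*Here $\mathsf s$ is uniform on $\{-1,1\}$, $Z$ is standard normal, and $\mathsf s$, $Z$, $\mathcal F_T$ are independent. The variance is almost surely positive and equals*

$$\Sigma=\begin{cases}\dfrac{\pi^{3/2}}{4\vartheta}\big(1+|\mathbf e-\eta|^2\big),&H=\frac12,\\[2mm] \vartheta^{-2H}|\eta|^2\displaystyle\int_0^\infty\Psi(r)^2dr,&H<\frac12.\end{cases}\tag{18}$$

**Proof** See Appendix A.6. □

**Corollary 4.3** (The three-point law) *In the setting of Theorem 4.2, for every $A\in\mathcal F_T$ with $\mathrm P(A)>0$,*

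$$\mathrm{Law}(X^n_T\mid A)\to\tfrac14\delta_{-\infty}+\tfrac12\delta_\xi+\tfrac14\delta_{+\infty}\quad\text{on }[-\infty,\infty].\tag{19}$$

*Along any deterministic subsequence, $-\infty$, $\xi$ and $+\infty$ are almost surely all limit points of $X^n_T$.*

**Proof** Given $A$, the variable $\sqrt\Sigma Z$ is symmetric, has no atom at zero, and is independent of $\mathsf s$. Thus (17) implies (19).

Next, fix a neighborhood of one of the three points and an index $n_0$. Let $A$ be the event that the subsequence avoids this neighborhood for all $n\ge n_0$. Then (19) forces $\mathrm P(A)=0$. A countable union finishes the proof. □

**Corollary 4.4** (The Vasicek-4/2 model) *In Example 2, every implementation on equally spaced dates satisfies (17) and (19), with $H=1/2$, $\vartheta^2=\lambda_r^2+\lambda^2\alpha_T$, and*

$$\Sigma=\frac{\pi^{3/2}}{4\vartheta}\Big(2+\frac{\rho\sigma_\alpha\lambda^3\alpha_T}{\vartheta^4}+\frac{\sigma_\alpha^2\lambda^4\alpha_T}{4\vartheta^6}\Big).\tag{20}$$

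**Proof** We have $\mathbf e=(\lambda_r,\lambda\sqrt{\alpha_T},0)/\vartheta$. Proposition 2.3 gives $\eta=-\frac12\lambda^2\sigma_\alpha\sqrt{\alpha_T}\,\vartheta^{-3}(0,\rho,\sqrt{1-\rho^2})$. Substitute these into (18). □

**Remark 3** The three-point law already holds in the Black-Scholes market, where $\Sigma=\pi^{3/2}/(2\vartheta)$. Stochastic volatility cannot, however, be frozen at its terminal value. Over the decisive period, of length $n^{-1/2}$, it moves by an amount of order $n^{-H/2}$, and this affects about $\sqrt n$ factors. For $H=1/2$ the effect has the same order as the trading noise. For $H<1/2$ it dominates.

We finally replace the constraint in (6) by $\mathrm E_t[X_T]\ge\xi$ and take $X_0<\xi$. Below the target, the static solution is still (7). At or above it, the investor holds only the bond. Her wealth $\hat X^n$ is therefore $X^n$ stopped at the first date $t_j$ with $X^n_{t_j}\ge\xi$. The dynamic optimal wealth is unchanged, since it stays below $\xi$ before $T$.

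**Theorem 4.5** *Suppose that Assumption 2.1 holds and $X_0<\xi$.*

1. *For every implementation on a power grid, $\mathrm P(\hat X^n_T\ge\xi)\to1$ and $\hat X^n_T\to\xi$ in probability.*
2. *There are deterministic partitions with mesh tending to zero along which, under re-optimization, the law of $\hat X^n_T$ converges to the right-hand side of (19).*

**Proof** See Appendix A.7. □

Hence neither formulation has a terminal limit that is independent of the choice of dates.

## 5 Numerical analysis

We evaluate (20) at the parameters of Zhang (2022, Sect. 5): $T=1$, $\lambda_r=0.689$, $\lambda=2.234$, $\sigma_\alpha=0.505$ and $\rho=-0.514$. We set $\alpha_T$ equal to its long-run mean $0.051$, so that $\vartheta\approx0.854$. The last column gives the standard deviation of $\log|X^n_T-\xi|$ suggested by (17) for $n=500$.

| Case | $\Sigma$ | $n^{1/4}\sqrt\Sigma$ |
|---|---|---|
| Baseline | 3.15 | 8.4 |
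| $\rho=0$ | 3.60 | 9.0 |
| $\sigma_\alpha=0$ | 3.26 | 8.5 |

In the baseline case, one standard deviation multiplies the distance to the target by more than $4000$. Uncorrelated volatility noise raises $\Sigma$, and the negative correlation more than offsets this increase.

These figures evaluate a limit formula and are not simulations. The terms of order $\log n$ discarded in the proof need not be small at $n=500$.

## 6 Conclusion

Under our assumptions, the dynamic optimal strategy with an exact fixed target describes a frequently revising investor at every time before maturity. At maturity, which is the only time entering her objective, the outcome depends on the revision dates. Equal spacing lies at the transition between convergence and divergence, and it produces the same three-point law in every market satisfying the assumptions.

The results rely on unrestricted positions, continuous prices and a nonzero terminal Sharpe ratio. We have not verified the assumptions for correlated rough volatility models. It would also be of interest to know whether the two-point terminal law that Pedersen and Peskir (2018) obtain under a wealth floor survives discrete revision.

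## Appendix A

### A.1 Proof of Proposition 2.3

**Proof** *Example 1.* Itô's formula and (5) give (2), with $\zeta_t=z(t,Y_t)$ and $z=\Theta+\Pi\gamma^\top\nabla\log\ell$. Since $\ell(T,\cdot)=1$, we have $z=\Theta$ and $\partial_t\ell=|\Theta|^2$ at $T$. The function

$$\frac{1-\ell(t,y)}{T-t}=\int_0^1\partial_t\ell\big(t+x(T-t),y\big)dx$$

is smooth up to $T$. Assumption 2.1 follows with $H=1/2$. Moreover, $q_t=Q(t,Y_t)$, where $Q$ is smooth near each $(T,y)$ with $\Theta(T,y)\neq0$, and $Q(T,\cdot)=1/|\Theta(T,\cdot)|$.

Let $\Omega_k$ be the event that $Y$ stays in the $k$th set of a compact exhaustion of $O$ and $\sup q\le k$. On this event,

$$\big|q_{T-s}-q_T-\nabla Q(T,Y_T)^\top(Y_{T-s}-Y_T)\big|\le C\big(s+|Y_{T-s}-Y_T|^2\big).$$

This follows from Taylor's formula when the right-hand side is small, and from boundedness otherwise. Stop $Y$ on leaving the compact set. The Itô isometry then shows that both $|Y_T-Y_{T-s}|^2$ and $|Y_T-Y_{T-s}-\gamma(Y_T)(W_T-W_{T-s})|$ have expectation $O(s)$ on $\Omega_k$. This proves Assumption 2.2.

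*Example 2.* Substitution verifies (5) on $O=(0,\infty)$. The equation for $b$ is autonomous and $b'(T)=\lambda^2$, so $b\le0$. Since $\lambda_0(T)=\lambda_r>0$, we have $\ell<1$ before $T$ and $\theta_T\ne0$. Thus Example 1 applies.

*Example 3.* Martingale representation with respect to $W^2$ gives (2) with $\Pi\nu=0$. Hence $\zeta=\theta$, which has the required Hölder regularity. The variables $(1-e^{-\int_t^T|\theta_u|^2du})/(T-t)$ tend to $\vartheta^2$ and are dominated by $\sup|\theta|^2\in L^1$. Dominated convergence for conditional expectations (Hunt's lemma) completes Assumption 2.1.

Put $t=T-s$ and $\bar Y_t=s^{-1}\int_t^T\mathrm E_tY_u\,du$. Let $O_*$ denote a bound valid in every $L^r$, $r<\infty$. Since $Y_u-Y_t=O_*(s^H)$ uniformly in $u\in[t,T]$, expansion of the exponentials gives

$$\frac{D_t}s=|\theta_t|^2\big(1+2\varsigma(\bar Y_t-Y_t)+O_*(s^{2H})\big),\qquad \frac{q_T}{q_t}=1-\varsigma(Y_t+Y_T-2\bar Y_t)+O_*(s^{2H}).$$

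The variable $Y_t+Y_T-2\bar Y_t$ is the second component of $G_s$ for the kernel

$$g(x)=x^{H-1/2}+\mathbf 1_{\{x>1\}}\Big[(x-1)^{H-1/2}-2\int_0^1(x-y)^{H-1/2}dy\Big].$$

This kernel is nonzero, locally square integrable, and $O(x^{H-3/2})$ at infinity. On $\Omega_k=\{\sup q\le k\}$ we obtain $\mathrm E[|\Upsilon_s|;\Omega_k]=O(s^{2H})$, with $\eta=(0,\varsigma q_T)$. □

### A.2 Proof of Proposition 3.1

**Proof** Let $I_t=\int_0^tD_u^{-1}\zeta_u^\top(dW_u+\theta_udu)$. Then $K^d=K_0\exp(-I-\frac12\langle I\rangle)$. As $t\uparrow T$,

$$\langle I\rangle_t=\int_0^t\frac{q_u^2}{(T-u)^2}du\sim\frac1{\vartheta^2(T-t)}.$$

The drift of $I$ is $O(|\log(T-t)|)$. Its martingale part is $o(\langle I\rangle_t)$ by the strong law for continuous local martingales. This proves the first claim.

Define $I^n$ like $I$, with integrand $\phi^n_u/D_{t_j}$ on step $j$. These integrands converge to $\zeta/D$ uniformly on $[0,T']$, almost surely. Hence $I^n\to I$, and the sums of squared step increments of $I^n-I$ tend to zero, uniformly on $[0,T']$ in probability. The sums of squared step increments of $I^n$ therefore tend to $\langle I\rangle$, and the largest increment tends to zero.

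Now $K^n_t/K_0=\prod_j(1-I^n_{t_{j-1}\wedge t}+I^n_{t_j\wedge t})$. The expansion $\log(1-x)=-x-x^2/2+O(|x|^3)$ finishes the proof. □

### A.3 Proof of Lemma 3.2

**Proof** The function $F$ is a rescaled Dawson integral. We use the classical formulas

$$F(u)=\int_0^\infty e^{-x^2/2}\sin(ux)dx=\mathrm{p.v.}\,\mathrm E\frac1{u-Z},\qquad F'=1-uF,$$

together with $F(u)=u^{-1}+u^{-3}+3u^{-5}+O(u^{-7})$ at infinity.

*Part 1.* The derivative of $\mathrm E\log|u-Z|$ is $F(u)$. Differentiating the Gaussian density instead shows that it also equals $-\mathrm E[Z\log|u-Z|]$. Both identities follow, since $\mu(1/u)=\mathrm E\log|u-Z|-\log u$. The expansion gives $F'(u)=-u^{-2}+O(u^{-4})$ and $F''=-F-uF'=O(u^{-3})$.

*Part 2.* For $w\ge1/4$, write $\log|1-wZ|=\log w+\log|w^{-1}-Z|$. The last term has uniformly bounded moments. For $w<1/4$, we have $|\log|1-wZ||\le2w|Z|$ on $\{|Z|\le1/(2w)\}$. By the Cauchy-Schwarz inequality, the complement contributes less than any power of $w$ to each moment. This proves the moment bounds and $\mu(0+)=0$. The other claims follow from Part 1 and $\mu''(1/u)=-u^2(F'(u)+uF''(u))$.

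*Part 3.* By symmetry, $\mu(w)=\frac12\mathrm E\log|1-w^2Z^2|$. The substitution $y=Z^2x^{-2/p}$ turns the left-hand side of (14) into

$$\frac p4\,\mathrm E|Z|^p\int_0^\infty y^{-p/2-1}\log|1-y|\,dy.$$

This integral converges absolutely. Integration by parts shows that it equals

$$\frac2p\,\mathrm{p.v.}\!\int_0^\infty \frac{y^{-p/2}}{y-1}\,dy=\frac{2\pi}p\cot\frac{\pi p}2.$$

The last claim of Part 3 follows from

$$\int_0^x\mu(1/u)du=\frac12\,\mathrm E\int_0^{|Z|}\log\frac{x+z}{|x-z|}\,dz>0.$$

*Part 4.* The isometry of the Hilbert transform, applied to the indicator of an interval, gives

$$\int_{\mathbb R}(\log|u-z|-\log|u-z'|)^2du=\pi^2|z-z'|.$$

With $Z'$ an independent copy of $Z$, it follows that

$$\int_{\mathbb R}\mathrm{Var}\log|u-Z|\,du=\frac{\pi^2}2\,\mathrm E|Z-Z'|=\pi^{3/2}.$$

The integrand is even, which gives the first formula. Plancherel's identity gives $\int_0^\infty F^2=\frac\pi2\int_0^\infty e^{-x^2}dx=\pi^{3/2}/4$. □

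### A.4 Proof of Lemma 3.3

**Proof** Fix $a<a'<H$ and put $\varepsilon=\bar h^a$. Let $A_k$ be the event on which:

- $C_{a'}$, $\sup|\zeta|$, $\sup|\theta|$, $\sup_{t<T}(T-t)/D_t$ and $\sup_{t<T} D_t/(T-t)$ are at most $k$;
- $|\zeta_t|\ge1/k$ for $t\ge T-1/k$.

Since $\mathrm P(A_k)\to1$, it suffices to work on $A_k$, with constants depending on $k$. Since $a<H$ is arbitrary, it also suffices to prove the bound with $N\varepsilon\log^5n$ in place of $N\varepsilon$.

*Step 1: freezing the integrand.* Let $[u,u+\delta)$ lie within a step. On $A_k$, the integral of $\phi^n-\phi^n_u$ against $W$ over this interval has quadratic variation at most $k^2\delta^{1+2a'}$, and the drift integral is $O(\delta)$. For small $\delta$, the exponential martingale inequality gives

$$\mathrm P\Big(A_k,\ \Big|\int_u^{u+\delta}(\phi^n_t)^\top(dW_t+\theta_tdt)-(\phi^n_u)^\top(W_{u+\delta}-W_u)\Big|>\delta^{1/2+a}\Big)\le2e^{-c\delta^{-2(a'-a)}}.\tag{A1}$$

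By a union bound, outside an event of vanishing probability we have, for all $j$, both $|Z_j|\le\log n$ and $|U_j-\zeta_{t_j}^\top\Delta_jW|\le\varepsilon\sqrt{h_j}$. Consequently,

$$|x_j-y_j|\le\frac{C\varepsilon}{v_j},\qquad |x_j|+|y_j|\le\frac{C\log n}{v_j}.\tag{A2}$$

Since $v_1=\sqrt{Tn^{-\beta}}$, this gives $v_1(1-x_1)+Z_1/\vartheta\to0$ in probability. The two claims about $x_1$ follow.

*Step 2: early factors.* Let $J=\lceil N\log^4n\rceil$, so that $J=o(n)$. For $j>J$, (12) gives $v_j\ge c\log^2n$, and hence $|x_j|,|y_j|\le1/2$ for large $n$. Therefore,

$$\big|\log(1-x_j)-\log(1-y_j)+(x_j-y_j)\big|\le C\varepsilon\, v_j^{-2}\log n,\qquad \sum_{j>J}v_j^{-2}\le CN.$$

The partial sums of $x_j-y_j$ over $j>J$ consist of a continuous local martingale and a drift. On $A_k$, the martingale has quadratic variation at most $C\varepsilon^2\sum_{j>J}v_j^{-2}\le C\varepsilon^2N$. The drift has total variation at most $C\sum_jh_j/s_j\le C\log n$. The early factors thus contribute $O_P(N\varepsilon\log n+\log n)$, uniformly over partial sums.

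*Step 3: late factors are not too small.* For $j\le J$ and large $n$, we have $|\zeta_{t_j}|\ge1/k$. With $u_j=1/w_j$,

$$\frac{|1-x_j|}{|1-y_j|}=\frac{|u_j-Z_j-\varepsilon_j|}{|u_j-Z_j|},\qquad \varepsilon_j=\frac{U_j-\zeta_{t_j}^\top\Delta_jW}{|\zeta_{t_j}|\sqrt{h_j}},\qquad|\varepsilon_j|\le k\varepsilon.\tag{A3}$$

The numerator on the right is at least $c|D_{t_j}-U_j|$. To bound it below, we freeze the integrand on a much shorter interval, a device used by Fournier and Printems (2010).

Let $\delta=n^{-\beta-2/a}$, which is smaller than $h_j$ for large $n$, and let $\tau=t_{j-1}-\delta$. Outside the event in (A1), $U_j-D_{t_j}$ is within $\delta^{1/2+a}$ of the sum of an $\mathcal F_\tau$-measurable variable and $(\phi^n_\tau)^\top(W_{t_{j-1}}-W_\tau)$. For large $n$, $A_k$ is contained in the $\mathcal F_\tau$-measurable event $\{|\phi^n_\tau|\ge1/(2k)\}$. On that event, this sum has conditional density at most $C\delta^{-1/2}$. Hence

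$$\mathrm P\big(A_k,\ |U_j-D_{t_j}|\le\delta^{1/2+a}\big)\le C\delta^a\le Cn^{-2}.$$

Also, $\mathrm P(|u_j-Z_j|\le n^{-2})\le n^{-2}$. Outside an event of vanishing probability, the numerator and the denominator on the right of (A3) therefore exceed $n^{-C}$ for all $j\le J$.

*Step 4: summing the late factors.* On the remaining event, the absolute logarithm of (A3) is at most

$$\frac{C\varepsilon}{|u_j-Z_j|}\,\mathbf 1_{\{|u_j-Z_j|\ge2k\varepsilon\}}+C\log n\;\mathbf 1_{\{|u_j-Z_j|<2k\varepsilon\}}.$$

Since $Z_j$ is independent of $u_j$ and has a bounded density, this expression has expectation at most $C\varepsilon\log n$. By Markov's inequality, its sum over $j\le J$ is $O_P(N\varepsilon\log^5n)$. □

### A.5 Proof of Lemma 3.5

**Proof** By scaling, it suffices to show that $\mathrm E[\Gamma e^{\mathrm i\sum\Xi_j}]\to\mathrm E[\Gamma e^{-\Sigma/2}]$ for bounded $\Gamma$.

Fix $k$. Replace $\Xi_j$ by zero from the first step at which $\sigma_j^2>1$, or at which the accumulated variance including that step exceeds $k$. This modification is predictable. The probability that it changes anything on $\{\Sigma<k\}$ tends to zero.

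Put $\Phi_j=\mathrm E_{t_j}e^{\mathrm i\Xi_j}$. Then $|\Phi_j-1|\le\sigma_j^2/2$, so $|\Phi_j|\ge e^{-\sigma_j^2}$. The running products of $e^{\mathrm i\Xi_j}/\Phi_j$ form a martingale bounded by $e^k$. Denote its final value by $Q_n$.

For $t<T$, the value of this martingale at the first date after $t$ tends to one in probability, by the third hypothesis. Hence $\mathrm E[\Gamma Q_n]\to\mathrm E\Gamma$ for bounded $\mathcal F_t$-measurable $\Gamma$. Since $\mathcal F_T=\mathcal F_{T-}$, this extends to all bounded $\mathcal F_T$-measurable $\Gamma$.

Taylor's formula and the first two hypotheses give $\prod_j\Phi_j\to e^{-\Sigma/2}$ in probability on $\{\Sigma<k\}$. Apply the preceding limit to $\Gamma e^{-\Sigma/2}\mathbf 1_{\{\Sigma<k\}}$, and let $k\to\infty$. □

### A.6 Proof of Theorem 4.2

**Proof** Here $h_j=N^{-2}$, $v_j=j/N$ and $s_j=v_j/N$. Taking $a\in(H/2,H)$ in (15) gives

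$$\log|K^n_T|=\sum_{j=1}^n\mu(q_{t_j}/v_j)+M_0+o_P(N^{1-H}).\tag{A4}$$

*Step 1: cancellation of the leading term.* Let $f(u)=\mu(1/u)$ and $\delta=\vartheta/N$. By Lemma 3.2, $\int_0^\infty f=0$ and $|f'(u)|\le C/(u(1+u^2))$. Comparing the sum with the integral along each path, we obtain

$$\Big|\sum_{j=1}^nf(j\delta)\Big|\le|f(\delta)|+\int_\delta^\infty|f'|+\frac1\delta\int_0^\delta|f|+\frac1\delta\int_{n\delta}^\infty|f|=O(\log n).$$

The last term is bounded because $n\delta^2=\vartheta^2T$. Thus $\sum_j\mu(q_T/v_j)=O(\log n)$ almost surely.

*Step 2: linearization.* The derivative of $q\mapsto\mu(q/v_j)$ at $q_T$ is $\vartheta F'(\vartheta v_j)$. Its second derivative is bounded by $C/(v_j^2+q^2)$. Between $q_T$ and $q_{t_j}$, this is at most a random multiple of $1/(1+v_j^2)$. Indeed, $q_{t_j}\ge q_T/2$ when $s_j$ is below a random threshold, and otherwise $v_j=Ns_j$ is bounded away from zero.

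Since $q$ is bounded along each path, $|q_{T-s}-q_T|^2$ is at most a random multiple of $|\Upsilon_s|+|G_s|^2$. Hence, with a finite random $C$,

$$\big|\mu(q_{t_j}/v_j)-\mu(q_T/v_j)-\vartheta F'(\vartheta v_j)\,\eta^\top G_{s_j}\big|\le C\,\frac{|\Upsilon_{s_j}|+|G_{s_j}|^2}{1+v_j^2}.\tag{A5}$$

Shrink $\Omega_k$ so that $q$ and $\eta$ are bounded on it. Since $\mathrm E|G_s|^2\le Cs^{2H}$, the function $\omega(s)=s^{-H}\mathrm E[|\Upsilon_s|+|G_s|^2;\Omega_k]$ is bounded and tends to zero at zero. On $\Omega_k$, the sum of the fractions in (A5) has expectation

$$N^{1-H}\cdot\frac1N\sum_j\frac{\omega(v_j/N)\,v_j^H}{1+v_j^2}=o(N^{1-H}).$$

For $\bar\vartheta>0$ and $\bar\eta\in\mathbb R^d$, define

$$B_n(\bar\vartheta)=N^{H-1}\sum_j\bar\vartheta F'(\bar\vartheta v_j)G_{s_j},\qquad S_n(\bar\vartheta,\bar\eta)=N^{H-1}M_0+\bar\eta^\top B_n(\bar\vartheta).$$

Together with (A4) and Step 1, we have shown that

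$$N^{H-1}\log|K^n_T|=S_n(\vartheta,\eta)+o_P(1).\tag{A6}$$

*Step 3: deterministic parameters.* Fix $(\bar\vartheta,\bar\eta)$. The process $\tilde W_r=\sqrt N(W_T-W_{T-r/N})$ is a Brownian motion on $[0,NT]$, and

$$B_n(\bar\vartheta)=\int_0^{NT}\psi_n(r)\,d\tilde W_r,\qquad \psi_n=\frac1N\sum_j\bar\vartheta F'(\bar\vartheta v_j)\,v_j^{H-1/2}g(\cdot/v_j).$$

Here $\psi_n$ is a Riemann sum of a continuous $L^2(0,\infty)$-valued function of $v$, whose norm is at most $C(1+v)^{H-2}$. Hence $\psi_n\to\psi$ in $L^2$, where $\psi(r)=\bar\vartheta^{1/2-H}\Psi(\bar\vartheta r)$.

Let $\bar\psi_j$ be the average of $\psi$ over $((j-1)/N,j/N]$. The resulting step functions also converge to $\psi$ in $L^2$. Put $\iota=\mathbf 1_{\{H=1/2\}}$ and $\mathcal N_j=N\Delta_jW$. Since $M_0=O_P(\sqrt N)$,

$$S_n(\bar\vartheta,\bar\eta)=\sum_j\Xi_j+o_P(1),\qquad \Xi_j=N^{-1/2}\big(\iota\chi_j+\bar\psi_j\,\bar\eta^\top\mathcal N_j\big).$$

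By Lemma 3.2, with the convention $F(\infty)=0$,

$$\mathrm E_{t_j}\Xi_j^2=\frac1N\Big[\iota V(w_j)-2\iota\bar\psi_jF(1/w_j)\,\bar\eta^\top\mathbf e_j+\bar\psi_j^2|\bar\eta|^2\Big].$$

For $j=\lceil vN\rceil$, we have $w_j\to1/(\vartheta v)$ and $\mathbf e_j\to\mathbf e$. Moreover, $V(w_j)+F(1/w_j)^2$ is at most a random multiple of $\min(1,v^{-2})$. The sum of the conditional variances therefore converges almost surely to

$$\Sigma(\bar\vartheta,\bar\eta)=\int_0^\infty\Big[\iota V\Big(\frac1{\vartheta v}\Big)-2\iota\psi(v)F(\vartheta v)\,\bar\eta^\top\mathbf e+\psi(v)^2|\bar\eta|^2\Big]dv.$$

Steps with $t_j\le t<T$ have $v_j\ge N(T-t)\to\infty$, so their contribution vanishes. The conditional fourth moments sum to at most $CN^{-2}\sum_j(\min(w_j,1)^4+\bar\psi_j^4)$. This tends to zero, because $\psi\in L^2$ implies $\max_j\bar\psi_j^2/N\to0$. Lemma 3.5 now gives the stable limit $\sqrt{\Sigma(\bar\vartheta,\bar\eta)}\,Z$.

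*Step 4: random parameters.* Summing over level sets extends Step 3 to finitely valued $\mathcal F_T$-measurable parameters. On compact subsets of $(0,\infty)\times\mathbb R^d$, Part 1 of Lemma 3.2 bounds the Lipschitz constant of $S_n$ by

$$CN^{H-1}\sum_j\frac{|G_{s_j}|}{1+v_j^2},$$

which is bounded in $L^1$. The function $\Sigma(\cdot,\cdot)$ is continuous. Approximating $(\vartheta,\eta)$ by finitely valued variables and using (A6), we obtain

$$N^{H-1}\log|K^n_T|\to\sqrt{\Sigma(\vartheta,\eta)}\,Z\quad\text{stably}.$$

*Step 5: the variance.* If $H=1/2$, then $\Psi(r)=-\int_r^\infty F'=F(r)$. Part 4 of Lemma 3.2 gives

$$\Sigma(\vartheta,\eta)=\frac{\pi^{3/2}}{4\vartheta}\big(2-2\eta^\top\mathbf e+|\eta|^2\big),$$

which equals (18) and is positive.

If $H<1/2$, then (18) is immediate, and it remains to show that $\Psi\ne0$. The function $e^{x/2}\Psi(e^x)$ is the convolution of $e^{x/2}g(e^x)\in L^2(\mathbb R)$ with $e^{(H+1)x}F'(e^x)$. The latter is nonzero and decays exponentially in both directions. Its Fourier transform is thus analytic and nonzero almost everywhere. Since $g\ne0$, it follows that $\Psi\ne0$.

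*Step 6: the sign.* Let $\Gamma$ be bounded and $\mathcal F_t$-measurable for some $t<T$, and let $\varphi$ be bounded and Lipschitz. By Lemma 3.3,

$$\mathrm E\big[\Gamma\varphi(N^{H-1}\log|K^n_T|)\operatorname{sgn}K^n_T\big]=-\mathrm E\big[\Gamma\varphi(N^{H-1}\log|K^n_{t_1}|)\operatorname{sgn}K^n_{t_1}\operatorname{sgn}Z_1\big]+o(1).$$

The expectation on the right is zero once $t_1\ge t$, because $Z_1$ is independent of $\mathcal F_{t_1}$. By approximation, the left-hand side tends to zero for every bounded $\mathcal F_T$-measurable $\Gamma$. Together with Step 4, this proves (17). □

### A.7 Proof of Theorem 4.5

**Proof** *Part 1.* Work on $A_k$, with $J$ as in Appendix A.4. There, $w_j\le C(j/N)^{-1/p}$ for all $j$, and $w_j\ge c(j/N)^{-1/p}$ for $j\le2J$ and large $n$. By Lemma 3.2, we can fix $x_*\geq1$ such that $\mu(w_j)\le-w_j^2/4$ whenever $j\ge x_*N$.

For $x_*N\le j\le2x_*N$, the $w_j$ are bounded below by a positive constant, and the $Z_j$ are independent standard normal variables. Outside an event of vanishing probability, some such $j$ has $y_j\ge2$, and hence $x_j\ge1$ by (A2). Also, no $j>J$ has $x_j\ge1$.

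Thus the largest index $j^*$ with $x_{j^*}\ge1$ lies in $[x_*N,J]$, and

$$\hat X^n_T=X^n_{t_{j^*-1}}\ge\xi.$$

All terms $\mu(w_j)$ with $j\ge j^*$ are nonpositive. Since (15) is uniform in $i$,

$$\log|\hat X^n_T-\xi|\le-\frac14\sum_{J<j\le2J}w_j^2+O_P\big(\sqrt N+N\bar h^a+\log n\big).$$

The sum is at least $cN(J/N)^{-\beta}\ge cN(\log n)^{-4\beta}$, which dominates the error. Hence $\hat X^n_T\to\xi$ in probability.

*Part 2.* In this part, $n$ only labels the partitions. Take $\delta_n\downarrow0$ and $\delta_n'=\exp(-\delta_n^{-2})$. By Proposition 3.1, we can partition $[0,T-\delta_n]$ with mesh at most $\delta_n$, so finely that $K^n/K^d\in[1/2,2]$ on this interval with probability tending to one. Complete the partition so that $t_2=T-\delta_n$, $t_1=T-\delta_n'$ and $t_0=T$.

With probability tending to one, the investor has not stopped by $t_2$. Estimate (A1) holds for arbitrary partitions and gives, in probability,

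$$\sqrt{\delta_n}\,(1-x_2)+Z_2/\vartheta\to0,\qquad \sqrt{\delta_n'}\,(1-x_1)+Z_1/\vartheta\to0.$$

Combining this with Proposition 3.1, we find that $\delta_n\log|K^n_{t_1}|\to-1/(2\vartheta^2)$ and $\delta_n^2\log|K^n_T|\to1/2$ in probability.

Up to events of vanishing probability, there are two cases. If $Z_2>0$, the investor stops at $t_1$, and her wealth tends to $\xi$. If $Z_2<0$, she continues, and $\hat X^n_T-\xi$ diverges with the sign of $Z_1$. Since $Z_1$ and $Z_2$ are independent, the limiting probabilities of $-\infty$, $\xi$ and $+\infty$ are $1/4$, $1/2$ and $1/4$. □
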